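# A SECOND-MOMENT PROOF OF MARTINSEK'S THEOREM ON STOPPING RULES IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Martinsek (1992) proposed a stopping rule for kernel density estimation whose aim is a mean integrated squared error (MISE) of a prescribed size $w$. He showed that, as $w\to0$, the sample size is asymptotic to the ideal one and the integrated squared error is asymptotic to $w$, both almost surely and in expectation. This note gives a short, self-contained proof. A variance calculation and Doob's inequality produce one square integrable random variable that controls all relevant sample sizes and bandwidths. The rest is a pathwise argument followed by dominated convergence. The density is assumed bounded with square integrable second derivative, and the kernel is a symmetric, compactly supported $C^3$ density. The conditions on the tuning sequences are weaker than the original ones.

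*Key words and phrases.* Kernel estimate, stopping rule, plug-in bandwidth, integrated squared error, Doob's inequality.

## 1. Introduction and summary

Let $X_1,X_2,\ldots$ be independent observations from a density $f$ on the line. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and $L_h(x)=h^{-1}L(x/h)$ for any function $L$. The estimate of $f$ with kernel $K$ and bandwidth $h$ is

$$\hat f_n(x|h)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

Put

$$R=\|K\|^2,\qquad k_2=\int u^2K(u)\,du,\qquad \theta=\|f''\|^2 .$$

No density is affine, so $\theta>0$. The classical approximation to the MISE at $h=tn^{-1/5}$ is $(R/t+k_2^2\theta t^4/4)\,n^{-4/5}$ [see Rosenblatt (1971)]. With $\gamma=k_2^{-2/5}R^{1/5}$ and $A=\frac54k_2^{2/5}R^{4/5}$, the minimum is attained at $c^*=\gamma\theta^{-1/5}$, and

$$R/c^*+k_2^2\theta(c^*)^4/4=A\theta^{1/5}. \tag{1.1}$$

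A statistician who knew $\theta$ and wanted an MISE of $w$ would therefore take

$$n_w^*=\big\lceil (A\theta^{1/5}/w)^{5/4}\big\rceil$$

observations.

Martinsek (1992) estimates $\theta$ from a pilot bandwidth $g$. He uses either

$$\hat\theta_n^K(g)=\|\hat f_n''(\cdot|g)\|^2$$

or its bias-corrected form, which comes from Hall and Marron (1987a),

$$\hat\theta_n^{BCK}(g)=\frac n{n-1}\Big\{\hat\theta_n^K(g)-\frac{K''*K''(0)}{ng^5}\Big\}.$$

For symmetric $K$ we have $K''*K''(0)=\|K''\|^2$. Let $\hat\theta_n$ be either estimate with $g=\tilde h_n$, and let $\hat\theta_{BW,n}$ be either estimate with $g=\tilde h_{BW,n}$. Given constants $b_n>0$, put

$$U_n=\hat\theta_n+b_n,\qquad U_n^{BW}=\hat\theta_{BW,n}+b_n .$$

The stopping rule and the plug-in bandwidth are

$$T_w=\min\{n:\ AU_n^{1/5}\le wn^{4/5}\},\qquad \hat h_n=\gamma\,(U_n^{BW})^{-1/5}n^{-1/5}. \tag{1.2}$$

Our assumptions on the tuning sequences are that, for positive constants $c_1,c_2,c_3$,

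$$
\begin{gathered}
\tilde h_n=c_1n^{-\alpha},\qquad \tilde h_{BW,n}=c_3n^{-\alpha_{BW}},\qquad 0<\alpha,\ \alpha_{BW}<1/10,\\
b_n\to0,\qquad b_n\ge c_2n^{-1/2}.
\end{gathered}\tag{1.3}
$$

Because $\hat\theta_n^{BCK}$ can be negative, (1.2) needs a convention when that estimate is used. The original paper treats the estimate as nonnegative in its inequality (2.11). By (1.3), there is a known integer $n_0\ge2$ such that

$$\|K''\|^2/(ng^5)\le b_n/4\qquad\text{for } n\ge n_0 \text{ and } g\in\{\tilde h_n,\tilde h_{BW,n}\}. \tag{1.4}$$

For $n\geq n_0$ this makes $U_n$ and $U_n^{BW}$ positive, whatever the sample. We may either forbid stopping before $n_0$, or replace $\hat\theta_n^{BCK}$, $n\ge2$, by its positive part. The proof covers both conventions. Neither is needed for $\hat\theta_n^K$.

**THEOREM 1.** *Let $f$ be bounded, with $f'$ locally absolutely continuous and $f''$ square integrable. Let $K$ be a symmetric, compactly supported probability density of class $C^3$. Suppose that (1.3) holds, and adopt either convention above if a bias-corrected estimate is used. Then, as $w\to0$,*

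$$T_w/n_w^*\to1\quad a.s., \tag{1.5}$$

$$E(T_w)/n_w^*\to1, \tag{1.6}$$

$$w^{-1}\|\hat f_{T_w}(\cdot|\hat h_{T_w})-f\|^2\to1\quad a.s., \tag{1.7}$$

$$w^{-1}E\|\hat f_{T_w}(\cdot|\hat h_{T_w})-f\|^2\to1. \tag{1.8}$$

**REMARK.** This contains Theorem 1 of Martinsek (1992). There $f''$ is also required to be uniformly continuous, $\alpha_{BW}<1/50$, and $b_n=c_2n^{(10\alpha-1)/2+\beta}$ with $0<\beta<(1-10\alpha)/2$. The exponent in this $b_n$ lies in $(-1/2,0)$, so (1.3) holds.

The original proof is the only earlier one known to us. It uses moment bounds of arbitrarily high order, drawn from Nadaraya (1974), Stone (1984) and Bernstein's inequality, together with the uniform consistency results of Silverman (1978). It first treats a nonrandom bandwidth and then compares $\hat h_n$ with it, which is where the constant $1/50$ arises. Uniform integrability is obtained by summing over the possible values of $T_w$.

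The proof in Section 2 has a single probabilistic estimate, Lemma 1, and it uses only second moments. The same lemma handles the estimates of $\theta$, the variance part of the error and the cross term between variance and bias. It holds for all small bandwidths simultaneously, so $\hat h_n$ can be substituted directly. The ratios in (1.5) and (1.7) turn out to be bounded by multiples of $W^{1/4}$ and $W^{7/5}$ for one random variable $W$ with $EW^2<\infty$. Apart from elementary measure theory, the only result quoted is Doob's inequality: $E\max_{k\le n}M_k^2\le4EM_n^2$ for a square integrable martingale.

Several ingredients have a history.

- Splitting the integrated squared error into a diagonal part and a degenerate $U$-statistic, and viewing the latter as a martingale, is the method of Hall (1984).
- Almost sure approximations that are uniform in the bandwidth, and thus close to the convergence assertion of Lemma 1, are due to Stone (1984), Marron and Härdle (1986) and Nolan and Pollard (1987). Giné and Mason (2004) use maximal inequalities to obtain a law of the iterated logarithm for nonrandom bandwidths.
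- Derivatives of the error with respect to the bandwidth appear in Hall and Marron (1987b). Chernova, Lavancier and Rochet (2018) use them to treat data-driven bandwidths in probability.
- Lemma 2 is the standard bias calculation. See Kabgani and Lotfian (2026) for a recent account with weak derivatives.
- The final comparison of $T_w$ with $T_w-1$, and the use of an integrable supremum, follow Chow and Robbins (1965).

What this note adds is the elementary proof of Lemma 1 with its square integrable bound, and the reduction of the whole theorem to that lemma.

## 2. Proof of Theorem 1

The assumptions of the theorem are in force throughout. The letter $C$ denotes nonrandom positive constants that do not depend on the sample size, the bandwidth or $w$. Let $\mu_n$ be the empirical measure minus the true distribution, so that

$$L_h*\mu_n=\frac1n\sum_{i=1}^nL_h(\cdot-X_i)-L_h*f .$$

Four lemmas precede the proof. None of them involves the stopping rule.

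**LEMMA 1.** *Let $L$ be an even $C^1$ function with compact support, and let $c,\delta>0$. There are random variables $D_n\ge0$, with $D_n\to0$ a.s. and $E\sup_nD_n^2<\infty$, such that almost surely*

$$\Big|\,nh\|L_h*\mu_n\|^2-\|L\|^2\Big|\le D_n\qquad\text{for all } n\ge1 \text{ and } 0<h\le cn^{-\delta}.$$

**PROOF.** Let $X,X'$ be independent with density $f$. For a bounded symmetric function $q$, write

$$q^\circ(x,y)=q(x,y)-Eq(x,X)-Eq(X,y)+Eq(X,X').$$

The function $G=L*L$ is even, $C^1$ and compactly supported, and $G(0)=\|L\|^2$. Put

$$q_h(x,y)=G\Big(\frac{x-y}h\Big)=h\,\langle L_h(\cdot-x),L_h(\cdot-y)\rangle .$$

Expanding the square gives

$$nh\|L_h*\mu_n\|^2=\frac1n\sum_{i\le n}q_h^\circ(X_i,X_i)+\frac2n\sum_{i<j\le n}q_h^\circ(X_i,X_j). \tag{2.1}$$

Since $f$ is bounded, $E|q_h(x,X)|\le Ch$ for all $x$. Hence the first term on the right is within $Ch$ of $G(0)$.

For the second term, differentiate in the bandwidth. With $J(u)=uG'(u)$, let

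$$p_s(x,y)=\frac{\partial}{\partial s}q_s(x,y)=-\frac1sJ\Big(\frac{x-y}s\Big).$$

Again because $f$ is bounded, for all $x$,

$$E|p_s(x,X)|\le C,\qquad Ep_s(x,X)^2\le C/s. \tag{2.2}$$

If $x\ne y$, then $q_s(x,y)\to0$ as $s\to0$, so $q_h(x,y)=\int_0^hp_s(x,y)\,ds$. By Fubini's theorem and the first bound in (2.2), the same identity holds for $q_h^\circ$ and $p_s^\circ$. The observations are almost surely distinct, so for all $n$ and $h$,

$$\sum_{i<j\le n}q_h^\circ(X_i,X_j)=\int_0^hM_n(s)\,ds,\qquad\text{where } M_n(s)=\sum_{i<j\le n}p_s^\circ(X_i,X_j). \tag{2.3}$$

Since $Ep_s^\circ(x,X)=0$ for every $x$, the summands of $M_n(s)$ are orthogonal, and $M_n(s)$ is a martingale in $n$. Doob's inequality and the second bound in (2.2) give

$$E\max_{n\le2N}M_n(s)^2\le4EM_{2N}(s)^2\le CN^2/s. \tag{2.4}$$

Now let $N$ run through $1,2,4,8,\ldots$, and put $H=cN^{-\delta}$. By (2.1) and (2.3), for $N\le n<2N$ and $h\le H$, the quantity in the lemma is at most

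$$Y_N=CH+\frac2N\int_0^H\max_{k\le2N}|M_k(s)|\,ds .$$

By Minkowski's integral inequality and (2.4),

$$(EY_N^2)^{1/2}\le CH+C\int_0^Hs^{-1/2}\,ds\le CN^{-\delta/2}.$$

Thus $E\sum_NY_N^2<\infty$, and we may take $D_n=Y_N$ for $N\le n<2N$. □

**LEMMA 2.** *As $h\to0$,*

$$K_h*f''\to f''\quad\text{and}\quad h^{-2}(K_h*f-f)\to\tfrac12k_2f''\quad\text{in }L^2 .$$

*In each case, for every $h>0$, the norm of the left side is at most the norm of the limit.*

**PROOF.** We have $K_h*f''=\int K(u)f''(\cdot-hu)\,du$. Since $\int uK(u)\,du=0$, Taylor's formula gives

$$h^{-2}(K_h*f-f)=\int\!\!\int_0^1(1-v)\,u^2K(u)\,f''(\cdot-vhu)\,dv\,du .$$

Both expressions are integrals of translates of $f''$ against positive measures, of masses $1$ and $k_2/2$. Translation is isometric and continuous in $L^2$, so Minkowski's inequality and dominated convergence give the assertions. □

We now define $W$. Let $g_n$ be one of the two pilot bandwidths and put $S_n=\hat\theta_n^K(g_n)\ge0$. For $n\ge n_0$, (1.4) shows that $\hat\theta_n^{BCK}(g_n)$ lies between $S_n-b_n/2$ and $2S_n$. So does its positive part, and so does $S_n$ itself. Hence in all cases

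$$S_n+b_n/2\le U_n\le2S_n+b_n\qquad(n\ge n_0), \tag{2.5}$$

and likewise for $U_n^{BW}$ with its own pilot bandwidth. In particular $U_n^{BW}\ge c_2n^{-1/2}/2$, so $\hat h_n\le Cn^{-1/10}$ for $n\ge n_0$.

Take $\delta=\min(\alpha,\alpha_{BW})$. Choose a nonrandom $c$ so that $\tilde h_n$, $\tilde h_{BW,n}$, $\hat h_n$ and $n^{-1/10}$ are all at most $cn^{-\delta}$ for $n\ge n_0$. Lemma 1, applied to $L=K$ and to $L=K''$, yields a random variable $W\ge1$ with $EW^2<\infty$ such that

$$\|L_h*\mu_n\|^2\le\frac W{nh}\qquad\text{for } L\in\{K,K''\},\ n\ge1,\ 0<h\le cn^{-\delta}. \tag{2.6}$$

From here on we work at a fixed sample point, outside a single null set, at which $W<\infty$ and the conclusions of Lemma 1 hold for these two functions.

**LEMMA 3.** *We have $U_n\to\theta$, and there is a nonrandom $n_1\ge n_0$ such that*

$$\frac1{CW}\le U_n\le CW\qquad(n\ge n_1).$$

*The same holds for $U_n^{BW}$.*

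**PROOF.** Integration by parts gives $\hat f_n''(\cdot|g)-K_g*f''=g^{-2}(K'')_g*\mu_n$. So (2.6) and (1.4) imply, for $n\geq n_0$,

$$\|\hat f_n''(\cdot|g_n)-K_{g_n}*f''\|^2\le\frac W{ng_n^5}\le CWb_n. \tag{2.7}$$

By Lemma 2, $S_n\to\theta$ and $S_n\le2\theta+CWb_n\le CW$. The bias correction and $b_n$ tend to zero, so $U_n\to\theta$. The upper bound for $U_n$ follows from (2.5).

For the lower bound, use Lemma 2 to choose $n_1$ so that $\|K_{g_n}*f''\|^2\ge\theta/2$ for $n\ge n_1$ and both pilot bandwidths. Then (2.7) and (2.5) give

$$\theta/2\le2S_n+CWb_n\le CWU_n .$$

The argument for $U_n^{BW}$ is identical. □

Write $I_n=\|\hat f_n(\cdot|\hat h_n)-f\|^2$.

**LEMMA 4.** *We have $n^{4/5}I_n\to A\theta^{1/5}$, and $n^{4/5}I_n\le CW^{6/5}$ for $n\ge n_1$.*

**PROOF.** Let $t_n=n^{1/5}\hat h_n=\gamma(U_n^{BW})^{-1/5}$. By Lemma 3, $t_n\to c^*$, and both $t_n$ and $1/t_n$ are at most $CW^{1/5}$ for $n\ge n_1$. Write $n^{4/5}I_n=\|Z_n+B_n\|^2$, where

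$$Z_n=n^{2/5}K_{\hat h_n}*\mu_n,\qquad B_n=n^{2/5}(K_{\hat h_n}*f-f).$$

By (2.6) and Lemma 2,

$$n^{4/5}I_n\le2\|Z_n\|^2+2\|B_n\|^2\le2W/t_n+k_2^2\theta t_n^4/2\le CW^{6/5}.$$

Lemmas 1 and 2 also give

$$\|Z_n\|^2\to R/c^*,\qquad B_n\to\tfrac12k_2(c^*)^2f''\quad\text{in }L^2 .$$

In view of (1.1), it remains only to show that $\langle Z_n,f''\rangle\to0$.

To see this, smooth once more, at the larger bandwidth $s=n^{-1/10}$. Convolutions commute, and convolution with $K_{\hat h_n}$ is a contraction of $L^2$. So by (2.6),

$$\|K_s*Z_n\|\le n^{2/5}\|K_s*\mu_n\|\le W^{1/2}n^{-1/20}\to0 .$$

Since $K$ is even,

$$\langle Z_n,f''\rangle=\langle K_s*Z_n,f''\rangle+\langle Z_n,f''-K_s*f''\rangle .$$

The first term tends to zero by the preceding bound. The second does so by Lemma 2, because $\|Z_n\|$ is bounded. □

**PROOF OF THEOREM 1.** Write $T=T_w$. It is finite because $U_n\to\theta$. Under either convention, $U_n\ge b_n/2\ge c_2n^{-1/2}/2$ at every $n$ where stopping is allowed. Hence (1.2) forces $T\ge w^{-10/9}/C$. In particular $T\to\infty$, and $T-1\ge n_1$ for all $w$ below a nonrandom threshold. For such $w$, the definition of $T$ gives

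$$AU_T^{1/5}\le wT^{4/5},\qquad w(T-1)^{4/5}<AU_{T-1}^{1/5}. \tag{2.8}$$

Since $U_n\to\theta$, it follows that $wT^{4/5}\to A\theta^{1/5}$, which is (1.5). Lemma 4 then gives

$$\frac{I_T}w=\frac{T^{4/5}I_T}{wT^{4/5}}\to1,$$

which is (1.7). Finally, (2.8) and Lemmas 3 and 4 give

$$\frac T{n_w^*}\le\frac{2(T-1)}{n_w^*}\le2\Big(\frac{U_{T-1}}\theta\Big)^{1/4}\le CW^{1/4},
\qquad
\frac{I_T}w\le\frac{T^{4/5}I_T}{AU_T^{1/5}}\le CW^{7/5}.$$

Both bounds are free of $w$, and both are integrable because $EW^2<\infty$. Dominated convergence now turns (1.5) and (1.7) into (1.6) and (1.8). □

**REMARK.** The same proof gives the two extensions mentioned by Martinsek (1992).

(i) *Normal kernel.* Lemma 1 uses compact support only to ensure that $G$ is integrable and vanishes at infinity, and that $J\in L^1\cap L^2$. These properties hold when $L$ is the normal density or its second derivative. The integration by parts in Lemma 3 remains valid because $f$ is bounded and $|f'(x)|\le|f'(0)|+(\theta|x|)^{1/2}$. So Theorem 1 holds for the normal kernel.

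(ii) *Two-stage sampling.* Let the first sample have a nonrandom size $m=m(w)$, with $m\to\infty$ and $mw^{5/4}\to0$. Let the total sample size be

$$N_w=\max\big\{m,\lceil(AU_m^{1/5}/w)^{5/4}\rceil\big\}.$$

By Lemma 3, $N_w/n_w^*\to1$ almost surely, and $N_w/n_w^*\le CW^{1/4}$ for small $w$. Also $wN_w^{4/5}\ge AU_m^{1/5}$. As above, Lemmas 3 and 4 and dominated convergence give (1.5)–(1.8) with $N_w$ in place of $T_w$.
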